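# Epigraph Forms Without Node Identifiers for Distributed Optimization Over Unbalanced Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The epigraph method for optimization over unbalanced digraphs adds $n$ variables and requires each of the $n$ nodes to know its own index. We determine the cost of dropping the indices. The setting is bounded Lipschitz convex objectives on a cube, a known $n\ge3$, and reformulations with a common linear objective and local convex constraints. In exact arithmetic there is no cost in variables: anonymous nodes with private random bits need only $n$ of them to be exact with probability one. The cost appears when solutions must withstand a tolerance $\eta\le(6n)^{-28}$. For failure probability $0<\delta<1/(n+1)$, the least number of augmented variables is then
$$\Theta\Big(n+n\,\frac{\ln(1/\delta)}{\ln(1/\eta)}\Big).$$
The same law holds, with $N$ in place of $1/\delta$, for arbitrary distinct names from a set of size $N>n$. These constructions are existence results. We also give one of polynomial size that is optimal within a factor $O(\ln n)$ at tolerance $1/(28n)$.

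## 1. Introduction

Many tasks in sensing, control and learning ask a network to minimize a sum of convex functions, each held by one node. When the links are one-way broadcasts, a node can average what it hears but may not know who hears it. The weighting matrix is then only row-stochastic, and the distributed subgradient method of Nedić and Ozdaglar (2009) minimizes a wrongly weighted sum.

Several remedies are known. Mai and Abed (2018) and Xi et al. (2018) estimate the Perron vector and rescale the gradients. Liang et al. (2025) control the weights during mixing, which also covers time-varying graphs. Xie et al. (2017, 2018) change the problem instead. Their epigraph form moves every local objective into a constraint and leaves one linear objective for all nodes, so the weights no longer matter. They solve it by the distributed random-fixed projected algorithm (D-RFP).

In all these methods, node $i$ must know that the $i$th entry of an $n$-dimensional vector belongs to it. Xie et al. (2017, Remark 1(b)) point out this requirement, and they close by asking how far the number of augmented variables can be reduced. Devices usually carry addresses from a very large set, or no addresses at all. Some way of telling them apart is needed, since deterministic anonymous nodes cannot compute an average by broadcasts (Hendrickx and Tsitsiklis, 2015).

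To our knowledge, the size of an epigraph form without indices has not been determined. We obtain two results under the assumptions of Section 2. First, indices can be replaced by private random bits while keeping $n$ augmented variables and exactness with probability one. Second, at tolerance $\eta$, the $q\ln(1/\eta)$ digits carried by $q$ augmented variables must suffice, up to a constant factor, to spell out the name of every node. A matching construction exists whenever $\eta\le(6n)^{-28}$. The lower bounds concern reformulations. They do not apply to protocols that first run a separate phase to assign indices.

The tools are classical: discrete Chebyshev approximation (Cheney, 1966), lifting to a paraboloid (Edelsbrunner and Seidel, 1986), and neighborly polytopes (Donoho and Tanner, 2005). Our counting argument is related to message-space bounds (Mount and Reiter, 1974). The auxiliary bound $q\ge n-1$ is a standard use of Helly's theorem, in the manner of Amenta (1994).

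Section 2 defines the model. Section 3 gives the constructions and the algorithm, and Section 4 states and proves the results. Section 5 contains examples, and Section 6 concludes.

**Notation**: We write $|\cdot|$ for the Euclidean norm of a vector or the spectral norm of a matrix, and $G^\dagger$ for the pseudoinverse. Moreover, $\Pi_K$ is the Euclidean projection onto $K$, $e_1$ is the first unit vector, $[N]=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2. Problem Formulation and Motivation

### 2.1 Distributed optimization without identifiers

A known number $n\ge3$ of nodes must solve
$$\min_{x\in X}\ F(x)=\sum_{i=1}^n f_i(x),\qquad X=[0,1]^m.\tag{1}$$
Each $f_i:X\to[0,1]$ is convex and 1-Lipschitz for $\|\cdot\|_\infty$. The optimal value is $F^*$.

A *form with $q$ augmented variables* consists of:

- a norm $\|\cdot\|$ on $\mathbb R^q$, with unit ball $\mathcal B$;
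- a vector $c$ with $|c^Tt|\le\|t\|$ for all $t$;
- a rule assigning a closed convex set $K(\omega,f)\subseteq X\times\mathcal B$ to each name $\omega$ and objective $f$.

All nodes use the same rule. An *instance* is a list of $n$ names and objectives, and it yields the program
$$\min\ c^Tt\quad\text{s.t.}\quad(x,t)\in K_i:=K(\omega_i,f_i),\quad i=1,\dots,n.\tag{2}$$
In the *named* model, the $\omega_i$ are arbitrary distinct elements of $[N]$. In the *anonymous* model, the nodes draw them independently from one distribution chosen by the designer. The events considered below are assumed measurable.

An instance is *exact* if the $x$-components of the optimal solutions of (2) are precisely the minimizers of $F$.

An iterative method stops with small residuals, and stored numbers are rounded. To describe this, measure distances by $\max\{\|x-x'\|_\infty,\|t-t'\|\}$. An *$\eta$-solution* is a point of $X\times\mathcal B$ that lies within $\eta$ of every $K_i$ and costs at most $\eta$ more than the optimum of (2). An instance is *$\eta$-tolerant* if it is exact and every $\eta$-solution satisfies $F(x)\le F^*+1/4$.

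We study two quantities.

- $q_{\rm name}(n,N,\eta)$ is the least $q$ for which some form makes every named instance $\eta$-tolerant.
- $q_{\rm anon}(n,\delta,\eta)$ is the least $q$ for which some anonymous form is $\eta$-tolerant with probability at least $1-\delta$, for each fixed list of objectives.

### 2.2 Review of the indexed form and motivation

Call an instance *$(\varepsilon,L)$-regular*, where $\varepsilon>0$, if there is a number $c_0$ with the following two properties.

1. For every $x\in X$, some feasible $(x,t)$ has $c^Tt=c_0+\varepsilon F(x)$.
2. If $(x,t)\in X\times\mathbb R^q$ is within distance $\rho\ge0$ of every $K_i$, then
$$c^Tt\ge c_0+\varepsilon F(x)-L\rho.\tag{3}$$

A regular instance is exact, and remains equivalent to (1) if local constraints on $x$ are added to both problems. Its $\eta$-solutions satisfy
$$F(x)-F^*\le(1+L)\eta/\varepsilon.\tag{4}$$

The form of Xie et al. (2017) minimizes $\sum_it_i/n$ subject to $f_i(x)\le t_i$. With the maximum norm it is $(1/n,2)$-regular. Thus nodes with indices achieve $q=n$ at tolerance $1/(12n)$ and never fail.

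Without indices, one can reserve a variable for each of the $N$ possible names. Anonymous nodes can draw names at random, with $N\approx n^2/\delta$ to avoid collisions. One may hope for much less, because a hash function that separates $n$ given names can be described with $O(n+\ln\ln N)$ bits (Fredman and Komlós, 1984). The difficulty is that two nodes sharing a variable pay the maximum of their objectives rather than the sum, so minimization favors collisions.

## 3. Distributed Algorithms Without Identifiers

Both constructions make the optimal augmented vector depend on which names are present. Near that vector, the program behaves like the indexed form.

### 3.1 An anonymous form with $n$ augmented variables

Write $t=(p,s)$, where $s\in\mathbb R$ and $p$ is a monic polynomial of degree $n-1$, given by its $n-1$ free coefficients.

For $n$ distinct points $\xi_v\in[0,1]$, indexed by $v\in\Lambda$, set
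$$D_v=\prod_{v'\ne v}(\xi_v-\xi_{v'})^{-1},\qquad h_\Lambda=\Big(\sum_v|D_v|\Big)^{-1},\qquad \alpha_v=h_\Lambda|D_v|,\qquad\sigma_v=\operatorname{sign}D_v.$$
We call $h_\Lambda$ the *height* of $\Lambda$. It is at most the distance between any two of the points. Define the affine functions
$$\ell_{\Lambda,v}(p,s)=s-2\sigma_vh_\Lambda\,p(\xi_v)+h_\Lambda^2.$$
Lagrange interpolation gives $\sum_vD_vp(\xi_v)=1$, and hence
$$\sum_{v\in\Lambda}\alpha_v\ell_{\Lambda,v}(p,s)=s-h_\Lambda^2.\tag{5}$$

By (5), the values of the $\ell_{\Lambda,v}$ determine $s$, and then $p$. They are therefore affine coordinates on $\mathbb R^n$. Their common zero is $(p_\Lambda,h_\Lambda^2)$, where $p_\Lambda(\xi_v)=\sigma_vh_\Lambda$. The signs $\sigma_v$ alternate, so all roots of $p_\Lambda$ lie in $[0,1]$. In particular, $p_\Lambda$ is $n$-Lipschitz there and its coefficients are at most $2^{n-1}$ in absolute value.

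A name is an infinite string of fair bits. A *roster of level $j$* is a set of $n$ binary words of length $j$, two of which agree in their first $j-1$ bits. Any $n$ distinct names determine a roster, namely their prefixes at the first length where these are all distinct.

We attach a point $\xi_v$ to every word by induction on its length, starting with $1/2$ for the empty word. Suppose all words of length at most $j$ have been placed.

1. Let $\kappa_j>0$ be the minimum of 1, the heights of the rosters of level at most $j$, and the gaps between heights of distinct rosters of a common level at most $j$.
2. Choose $0<\tau_j\le\kappa_j^2/(16n)$, with $\tau_j\le\tau_{j-1}/2$ if $j\ge1$.
3. Place each word of length $j+1$ within $\tau_j/2$ of its parent. Do this so that the new points are distinct and the new rosters have distinct heights.

Almost every choice works in step 3. Indeed, take $v\in\Lambda\setminus\Lambda'$ and vary only $\xi_v$. On each interval cut out by the other points of $\Lambda$, the height $h_\Lambda$ is a positive rational function that tends to zero at an endpoint. It therefore equals $h_{\Lambda'}$ only finitely often.

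All points lie in $[0,1]$. Every extension of a word of length $j$ is placed within $\tau_j$ of that word, and every roster of level above $j$ has height at most $\tau_j$.

For a roster $\Lambda$ of level $j$ and $a\in[0,1]^\Lambda$, define $t_\Lambda(a)$ by
$$\alpha_v\ell_{\Lambda,v}(t_\Lambda(a))=\varepsilon_\Lambda a_v,\qquad v\in\Lambda.$$
Choose $\varepsilon_\Lambda>0$ so small that $\varepsilon_\Lambda\le\alpha_v\kappa_j^2/16$ for all $v$, and that every $(p,s)=t_\Lambda(a)$ satisfies
$$|s-h_\Lambda^2|+2\|p-p_\Lambda\|_1\le\kappa_j^2/16.\tag{6}$$
Here $\|\cdot\|_1$ is the sum of the absolute coefficients. Finally, set
$$K(\omega,f)=\overline{\operatorname{conv}}\,\big\{(x,t_\Lambda(a)):\ x\in X,\ \Lambda\text{ contains a prefix }v\text{ of }\omega,\ a_v\ge f(x)\big\}.\tag{7}$$
The norm is $2^{-n}\|t\|_\infty$ and the objective is $2^{-n}s$.

### 3.2 A form with a prescribed tolerance

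Let $N>n$ and $0<\eta\le(6n)^{-28}$. Put
$$\gamma=\eta^{1/28}\le\frac1{6n},\qquad r=\Big\lceil\frac{3\ln N}{\ln(1/\gamma)}\Big\rceil,\qquad d=4nr.$$
Each name $\lambda\in[N]$ receives a matrix $G_\lambda\in\mathbb R^{r\times d}$, with first row $g_\lambda^T$, and a vector $b_\lambda$ in the Euclidean unit ball of $\mathbb R^r$. They are chosen in Lemma 2. For a set $T$ of names, $G_T$ and $b_T$ denote the stacked arrays. For each set $\Lambda$ of $n$ names, let
$$u_\Lambda=G_\Lambda^\dagger b_\Lambda,\qquad T(\Lambda)=\{\lambda:|G_\lambda u_\Lambda-b_\lambda|\le\gamma\}.$$

The augmented vector is $t=(u,w,s)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$. Let $\mathcal C$ be the convex hull of all triples $(u_\Lambda,w,s)$ with
$$|w|\le\gamma^{-2},\qquad\gamma^{-8}|u_\Lambda|^2+\sum_{\lambda\in T(\Lambda)}(g_\lambda^Tw)_+\le s\le\gamma^{-13}.$$
Define
$$K(\lambda,f)=\{(x,u,w,s)\in X\times\mathcal C:\ G_\lambda u=b_\lambda,\ f(x)\le g_\lambda^Tw\}.\tag{8}$$
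The norm is $\gamma^{13}\max\{|u|,|w|,|s|\}$ and the objective is $\gamma^{13}s$.

**Remark 1.** We do not require the points $u_\Lambda$ to be well separated. Each only needs to identify a short list $T(\Lambda)$ containing the names present. Absent names on that list cost nothing, because $g_\lambda^Tw$ can be set to zero for them.

### 3.3 The projected algorithm

Let $A=(a_{ji})$ be a row-stochastic weighting matrix of a fixed strongly connected digraph with self-loops. Let $\pi$ be its positive Perron vector, with $\pi^TA=\pi^T$ and $\sum_j\pi_j=1$. Write $\theta=(x,t)$ and $\bar c=(0,c)$. Take $\beta\in(0,2)$ and positive steps with $\sum_k\zeta^k=\infty$ and $\sum_k(\zeta^k)^2<\infty$.

**Algorithm 1: Projected algorithm without identifiers**

1. **Initialization:** Each node reads or draws its name, forms $K_j$, and sets $\theta_j=0$.
2. **Exchange:** In round $k$, it broadcasts $\theta_j$ and computes $y_j=\sum_ia_{ji}\theta_i-\zeta^k\bar c$.
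3. **Update:** It sets $\theta_j\leftarrow\Pi_{X\times\mathbb R^q}\big(y_j+\beta(\Pi_{K_j}(y_j)-y_j)\big)$ and returns to step 2.

**Remark 2.** This is the fixed Polyak step of D-RFP, with the distance to $K_j$ as the constraint function. The subscripts serve only the analysis. We do not claim that the projections onto (7) and (8) can be computed efficiently.

## 4. Exactness, Optimality and Convergence Analysis

The main results are as follows.

**Theorem 1** (Exactness without identifiers). *The anonymous form (7) has $n$ augmented variables. With probability one, it is regular, and hence exact, for all lists of objectives. Any anonymous form that is exact with probability greater than $n/(n+1)$ for each list has at least $n-1$ augmented variables.*

**Theorem 2** (Optimal size at a given tolerance). *Let $n\ge3$, $0<\eta\le(6n)^{-28}$, $N>n$ and $0<\delta<1/(n+1)$. For every $m\ge1$,*
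$$q_{\rm name}(n,N,\eta)=\Theta\Big(n+\frac{n\ln N}{\ln(1/\eta)}\Big),\qquad q_{\rm anon}(n,\delta,\eta)=\Theta\Big(n+\frac{n\ln(1/\delta)}{\ln(1/\eta)}\Big).$$

The argument has three parts. Lemma 1 treats the first construction, Lemmas 2 and 3 treat the second, and Lemmas 4 and 5 give the lower bounds. Convergence is shown in Proposition 1.

**Lemma 1** (Separation of rosters). *If a roster $\Lambda$ contains a prefix $v$ of $\omega$, then every point $(x,t)$ of the set (7) satisfies*
$$\alpha_v\ell_{\Lambda,v}(t)\ge\varepsilon_\Lambda f(x).\tag{9}$$

*Proof.* Inequality (9) defines a closed convex set, so it suffices to check the generators $(x,t_{\Lambda'}(a))$. For $\Lambda'=\Lambda$ it holds by definition.

Otherwise, let $v'\in\Lambda'$ be a prefix of $\omega$, and let $i$ be the smaller of the two levels. Write $h=h_\Lambda$ and $h'=h_{\Lambda'}$. One of $v,v'$ extends the other, so $|\xi_v-\xi_{v'}|\le\tau_i$.

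If the levels agree, then $|h-h'|\ge\kappa_i$. If they differ, one height is at least $\kappa_i$ and the other is at most $\tau_i\le\kappa_i/2$. In both cases $|h-h'|\ge\kappa_i/2$. Since $|p_{\Lambda'}(\xi_v)|\le h'+n\tau_i$ and $h\le1$,
$$\ell_{\Lambda,v}(p_{\Lambda'},h'^2)\ge(h-h')^2-2n\tau_i\ge\kappa_i^2/8.$$
The sequence $\kappa_j$ is nonincreasing. By (6), passing to $t_{\Lambda'}(a)$ therefore lowers this value by at most $\kappa_i^2/16$. Hence
$$\alpha_v\ell_{\Lambda,v}(t_{\Lambda'}(a))\ge\alpha_v\kappa_i^2/16\ge\varepsilon_\Lambda\ge\varepsilon_\Lambda f(x).\qquad\square$$

We next recall two facts about a standard Gaussian matrix $Z\in\mathbb R^{l\times d}$. For $z\ge0$,
$$\mathbb P\big(|Z|\ge\sqrt l+\sqrt d+z\big)\le e^{-z^2/2}\tag{10}$$
(Davidson and Szarek, 2001, Theorem II.13). For $l\ge2$, $d-l\ge4$ and $z\ge1$,
$$\mathbb P\Big(|Z^\dagger|\ge\frac{e\sqrt d}{d-l+1}\,z\Big)\le z^{-(d-l)}\tag{11}$$
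(Halko et al., 2011, Proposition 10.4).

**Lemma 2** (Short lists). *The data of Section 3.2 can be chosen so that:*

*(a) $|G_\lambda|\le1/\gamma$ for every $\lambda$;*

*(b) for every nonempty set $T$ of at most $2n$ names, $G_T$ has full row rank and $|G_T^\dagger|\le6/\gamma$;*

*(c) every $T(\Lambda)$ has at most $2n$ elements.*

*Proof.* Draw the matrix entries from $\mathcal N(0,1/d)$ and the $b_\lambda$ uniformly from the unit ball, all independently. Note that $\gamma^r\le N^{-3}$ and $1/\gamma\ge18$.

Apply (10) with $z=\sqrt d\,(1/\gamma-2)$. Property (a) fails for a given name with probability at most $\gamma^d\le N^{-3}$.

For (b), it suffices to consider sets of size $\min\{2n,N\}$, since deleting rows cannot decrease the least singular value. The matrix $G_T$ has at most $d/2$ rows and almost surely has full row rank. By (11) with $z=1/\gamma$, the bound fails for a given $T$ with probability at most $\gamma^{2nr}\le N^{-6n}$.

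For (c), fix $\Lambda$ and condition on all the matrices and on $b_\Lambda$. The other names enter $T(\Lambda)$ independently, each with probability at most $\gamma^r$. The probability that at least $n$ of them enter is at most $N^n\gamma^{rn}\le N^{-2n}$.

The total failure probability is at most $N^{-2}+N^{-4n}+N^{-n}<1$. $\square$

**Lemma 3** (Regularity). *Every named instance of (8) is $(\gamma^{13},5\gamma^{-13})$-regular.*

*Proof.* By Lemma 2(b), every set $\Lambda$ of $n$ names satisfies $G_\Lambda u_\Lambda=b_\Lambda$, $\Lambda\subseteq T(\Lambda)$ and
$$|u_\Lambda|\le6\sqrt n/\gamma\le\gamma^{-2}.$$
In particular, the compact set $\mathcal C$ lies in $\mathcal B$. Now let $\Lambda=\{\lambda_1,\dots,\lambda_n\}$ be the names present, and put $c_0=\gamma^5|u_\Lambda|^2$.

Given $x$, Lemma 2(b) and (c) provide $w$ with $|w|\le\gamma^{-2}$ such that $g_{\lambda_i}^Tw=f_i(x)$ for all $i$, and $g_\lambda^Tw=0$ on $T(\Lambda)\setminus\Lambda$. Take $u=u_\Lambda$ and $s=\gamma^{-8}|u_\Lambda|^2+F(x)\le\gamma^{-13}$. This point is feasible, which proves the first property of regularity.

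For the second, we claim that throughout $\mathcal C$,
$$s\ge\gamma^{-8}\big(|u_\Lambda|^2+2u_\Lambda^T(u-u_\Lambda)\big)+\sum_{\lambda\in\Lambda}g_\lambda^Tw.\tag{12}$$
This inequality is affine. At a generator $(u_{\Lambda'},w,s)$ it follows from
$$\gamma^{-8}|u_{\Lambda'}-u_\Lambda|^2+\sum_{\lambda\in T(\Lambda')}(g_\lambda^Tw)_+\ge\sum_{\lambda\in\Lambda}g_\lambda^Tw.$$
If $\Lambda\subseteq T(\Lambda')$, the sum on the left suffices. Otherwise some $\lambda\in\Lambda$ has $|G_\lambda(u_{\Lambda'}-u_\Lambda)|>\gamma$, so $|u_{\Lambda'}-u_\Lambda|>\gamma^2$. The first term then exceeds $\gamma^{-4}$, while the right side is at most $n\gamma^{-3}$. This proves (12).

Suppose that $(x,u,w,s)$ is within $\rho$ of points $(x^i,u^i,w^i,s^i)\in K_i$, and put $\rho'=\gamma^{-13}\rho$. Then
$$|G_{\lambda_i}u^1-b_{\lambda_i}|\le2\rho'/\gamma,\qquad g_{\lambda_i}^Tw^1\ge f_i(x)-3\rho'/\gamma.$$
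Since $u_\Lambda$ lies in the row space of $G_\Lambda$,
$$|u_\Lambda^T(u^1-u_\Lambda)|=|u_\Lambda^TG_\Lambda^\dagger(G_\Lambda u^1-b_\Lambda)|\le2\gamma^{-5}\rho'.$$
Apply (12) to $(u^1,w^1,s^1)$ and use $s\ge s^1-\rho'$. We obtain
$$s\ge\gamma^{-8}|u_\Lambda|^2+F(x)-\big(1+4\gamma^{-13}+3n/\gamma\big)\rho'.$$
The bracket is at most $5\gamma^{-13}$. Multiplying by $\gamma^{13}$ gives (3). $\square$

The main lower bound comes from completing $n-1$ given nodes as cheaply as possible. The resulting optimum must be rejected by nearly every other node that would change the answer.

**Lemma 4** (Cheapest completion). *Let $n_0=\lfloor(n-1)/2\rfloor$, $0<\eta\le1$, $N>n$ and $0<\delta<1/4$. Then*
$$q_{\rm name}\ge\frac{n_0\ln(N/n)-\ln2}{\ln(5/\eta)},\qquad q_{\rm anon}\ge\frac{n_0\ln(1/(4\delta))-\ln4}{\ln(5/\eta)}.$$

*Proof.* For $b\in\{0,1\}$, let
$$f^b(x)=\tfrac12|x_1-b|+\tfrac12\max_{j\ge2}x_j,$$
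where an empty maximum is zero. Among the first $n-1$ nodes, give $f^0$ to $n_0$ nodes, $f^1$ to another $n_0$, and the zero function to any remaining node. If the last node holds $f^b$, the unique minimizer is $be_1$, and the point $(1-b)e_1$ has error $1/2$.

By volume comparison, $\mathcal B$ has an $\eta/2$-net $\mathcal Z$ with at most $(5/\eta)^q$ points. For $z\in\mathcal Z$, let
$$S(z,b)=\{\omega:\ (be_1,z)\text{ is within }\eta/2\text{ of }K(\omega,f^{1-b})\}.$$
These sets depend only on the form.

Fix the names of the first $n-1$ nodes. Let $W_b$ be the set of admissible names for the last node that make the instance $\eta$-tolerant when that node holds $f^b$.

*Claim. If $W_0\cup W_1\ne\varnothing$, then some $S(z,b)$ is disjoint from $W_{1-b}$ and contains the names of the $n_0$ fixed nodes holding $f^{1-b}$.*

Among all pairs $(b,\omega)$ with $\omega\in W_b$, choose one whose optimal value in (2) is within $\eta$ of the infimum. By exactness, it has an optimal solution $(be_1,t)$. Choose $z\in\mathcal Z$ within $\eta/2$ of $t$. Feasibility gives the required containment.

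Suppose that $\omega'\in S(z,b)\cap W_{1-b}$. Then $(be_1,t)$ is within $\eta$ of $K(\omega',f^{1-b})$ and satisfies the other $n-1$ constraints. By the choice of $(b,\omega)$, it is an $\eta$-solution of the instance completed by $(\omega',f^{1-b})$. Its error there is $1/2$, contradicting $\omega'\in W_{1-b}$. The claim follows.

In the named model, each $W_b$ contains all unused names, so the set in the claim has fewer than $n$ elements. Choose the first $n-1$ names uniformly without replacement. A fixed set of that size contains the names of $n_0$ specified nodes with probability at most $(n/N)^{n_0}$. A union bound over $(z,b)$ gives
$$1\le2(5/\eta)^q(n/N)^{n_0}.$$

In the anonymous model, let $\mu$ be the distribution of a name. The mean of $\mu(W_0^c)+\mu(W_1^c)$ is at most $2\delta$, so this sum is at most $4\delta$ with probability at least $1/2$. In that event the claim applies, and its set has measure at most $4\delta$. Independence and a union bound give
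$$\tfrac12\le2(5/\eta)^q(4\delta)^{n_0}.$$
Taking logarithms proves both bounds. $\square$

**Remark 3.** Lemma 4 uses neither the convexity of the sets nor the linearity of the objective. Letting $\delta\to0$ shows that no anonymous form of finite dimension is $\eta$-tolerant with probability one for a fixed $\eta>0$. Hence the constants in Theorem 1 cannot be uniform over the names.

**Lemma 5** (Helly bound). *Suppose a form is exact on every named instance, where $N>n$, or is anonymous and exact with probability greater than $n/(n+1)$ for each list of objectives. Then $q\ge n-1$.*

*Proof.* Consider $n+1$ nodes with objectives
$$f_i(x)=\tfrac14\big(x_1-\tfrac{i}{n+1}\big)^2+\tfrac12\max_{j\ge2}x_j.$$
Deleting one node gives $n+1$ instances, whose unique minimizers are distinct points of the first axis. There are names that make all these instances exact; in the anonymous model this follows from a union bound. Restrict $x$ to that axis, so that the sets $K_i$ lie in $\mathbb R^{q+1}$.

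Suppose $q\le n-2$. By Helly's theorem, any $n+1$ convex sets in this space intersect whenever each $n$ of them do.

Let $c^*$ be the largest of the $n+1$ optimal values. The sets $K_i\cap\{c^Tt\le c^*\}$ have a common point, which is optimal for every instance of value $c^*$. The minimizers are distinct, so only one instance has that value.

Let $c'<c^*$ be the next largest value. Take the $n$ sets of that one instance together with $\{c^Tt\le c'\}$. Each $n$ of these sets intersect, so all of them do. This contradicts $c'<c^*$. $\square$

The convergence argument follows Nedić (2011) and Xie et al. (2017), with (3) controlling the effect of infeasibility.

**Proposition 1** (Convergence). *On a regular instance, under the assumptions of Section 3.3, all nodes in Algorithm 1 converge to one optimal solution of (2).*

*Proof.* Fix an optimal $\theta^*$. At round $k$, put $\bar\theta=\sum_j\pi_j\theta_j$ and
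$$V^k=\sum_j\pi_j|\theta_j-\theta^*|^2,\qquad\Delta^k=\max_{i,l}|\theta_i-\theta_l|+\sum_j|y_j-\Pi_{K_j}(y_j)|.$$
The update lowers $|y_j-\theta^*|^2$ by at least $\beta(2-\beta)|y_j-\Pi_{K_j}(y_j)|^2$. Moreover,
$$\Big|\sum_ia_{ji}\theta_i-\theta^*\Big|^2=\sum_ia_{ji}|\theta_i-\theta^*|^2-\frac12\sum_{i,l}a_{ji}a_{jl}|\theta_i-\theta_l|^2.$$
Self-loops and strong connectivity therefore give a constant $C_1>0$ with
$$V^{k+1}\le V^k-C_1(\Delta^k)^2-2\zeta^k\bar c^T(\bar\theta-\theta^*)+|c|^2(\zeta^k)^2.$$

For some constant $C_2$, the point $\bar\theta$ is within $C_2(\Delta^k+\zeta^k)$ of each $K_j$. By (3),
$$E^k:=\bar c^T(\bar\theta-\theta^*)+LC_2(\Delta^k+\zeta^k)\ge0.$$
Young's inequality now yields a constant $C_3$ with
$$V^{k+1}\le V^k-\tfrac12C_1(\Delta^k)^2-2\zeta^kE^k+C_3(\zeta^k)^2.$$
Thus $V^k$ converges for every optimal $\theta^*$, $\Delta^k\to0$, and $\liminf E^k=0$. Along a subsequence, all nodes converge to one feasible point of optimal cost. Taking this point as $\theta^*$ gives $V^k\to0$. $\square$

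**Proof of Theorem 1.** The names are almost surely distinct. Let $\Lambda=\{v_1,\dots,v_n\}$ be their roster. For $x\in X$, set $a_{v_i}=f_i(x)$. Then $(x,t_\Lambda(a))$ is feasible, and (5) gives $s=h_\Lambda^2+\varepsilon_\Lambda F(x)$.

Both sides of (9) are Lipschitz. At a point within $\rho$ of every $K_i$, each inequality (9) therefore holds up to a constant multiple of $\rho$. Summing them and using (5) proves (3), with $\varepsilon=2^{-n}\varepsilon_\Lambda$ and $c_0=2^{-n}h_\Lambda^2$. The lower bound is Lemma 5. $\square$

**Proof of Theorem 2.** By Lemma 3 and (4), every $\eta$-solution of (8) has error at most $6\gamma^{-26}\eta=6\gamma^2<1/4$. Hence
$$q_{\rm name}\le8nr+1=O\Big(n+\frac{n\ln N}{\ln(1/\eta)}\Big).$$
Anonymous nodes draw uniform names with $N=\lceil n^2/\delta\rceil$. These are distinct with probability at least $1-\delta$. Since $\ln n\le\ln(1/\eta)$, the upper bound for $q_{\rm anon}$ follows.

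For the lower bounds, note that $n/4\le n_0\le n$ and $\ln(5/\eta)\le2\ln(1/\eta)$. Lemma 4 gives
$$q_{\rm name}\ge\frac{n\ln N}{8\ln(1/\eta)}-n,\qquad q_{\rm anon}\ge\frac{n\ln(1/\delta)}{8\ln(1/\eta)}-n.$$
Combining each with the bound $q\ge n-1$ of Lemma 5 completes the proof. $\square$

## 5. Illustrative Examples

**Distinct objectives.** A continuous objective can be coded injectively by a binary string, through its values at rational points. Using this string as the name in (7) gives a deterministic form with $n$ variables that is exact whenever the objectives are pairwise distinct. Repetitions cannot be handled by any rule that sees only the objective. For example, $(f^0,f^0,f^1)$ and $(f^0,f^1,f^1)$ would produce the same program, although their minimizers differ.

**Long addresses.** Take $n=101$ and $\eta=10^{-4}$. With indices, 101 variables suffice. With arbitrary 128-bit addresses, Lemma 4 shows that every form needs at least 389.

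**A form of polynomial size.** The theorem of Kashin (1977) and Garnaev and Gluskin (1984) provides a subspace $E\subseteq\mathbb R^{n^3}$ of dimension $O(n\ln n)$ such that $|z|\le\|z\|_1/(3\sqrt n)$ for all $z\perp E$. We may assume that $E$ contains the all-ones vector.

If $\Lambda$ has at most $n$ elements, every $z\perp E$ satisfies $\|z_\Lambda\|_1\le\frac12\|z_{\Lambda^c}\|_1$. By linear programming duality, every vector in $[1,2]^\Lambda$ extends to an element of $E$ with entries in $[-1,1]$ outside $\Lambda$. Subtracting the all-ones vector shows that every $a\in[0,1]^\Lambda$ extends to an element of $E$ with entries in $[-2,0]$ outside $\Lambda$.

Take $R=\lceil\ln(1/\delta)/\ln(2n)\rceil$ vectors $y^1,\dots,y^R\in E$ and a scalar $s$, with norm $\max\{\max_l\|y^l\|_\infty/2,\ |s|/n\}$. Each node draws independent uniform positions $\lambda^1,\dots,\lambda^R\in[n^3]$. The objective is $s/n$, and within the unit ball the node imposes
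$$f(x)\le y^l_{\lambda^l},\qquad\sum_{\lambda=1}^{n^3}(y^l_\lambda)_+\le s,\qquad l=1,\dots,R.$$

The value $s=F(x)$ is always feasible: in each copy, put the largest objective value at each occupied position and extend as above. A given copy has a collision with probability at most $1/(2n)$, so some copy has none with probability at least $1-\delta$.

For such a copy, consider a point within $\rho$ of every $K_i$. The vectors $y^l$ of its nearest points in the $K_i$ differ by at most $4\rho$ in each entry. Summing the constraints gives $s\ge F(x)-6n\rho$, so the instance is $(1/n,6)$-regular.

This form therefore has tolerance $1/(28n)$ and $O(n\ln(n/\delta))$ augmented variables. Given a basis of $E$ and a first-order oracle for $f$, its constraints and their subgradients take polynomially many arithmetic operations in $n$ and $\ln(1/\delta)$. For $\delta<1/(n+1)$, Lemmas 4 and 5 show that its number of variables is within a factor $O(\ln n)$ of the least possible at that tolerance.

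## 6. Conclusions

For bounded Lipschitz objectives and a known network size, the epigraph method can do without node identifiers and still use $n$ augmented variables. What identifiers save is precision, and Theorem 2 gives the optimal trade-off between variables, tolerance and failure probability for $\eta\le(6n)^{-28}$. It remains open whether efficiently computable forms attain this trade-off throughout its range, and whether $n-1$ variables suffice in Theorem 1.

## References

Amenta, N. (1994). Helly-type theorems and generalized linear programming. *Discrete Comput. Geom.*, 12.

Cheney, E.W. (1966). *Introduction to Approximation Theory*. McGraw-Hill.

Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1.

Donoho, D.L. and Tanner, J. (2005). Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proc. Natl. Acad. Sci.*, 102.

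Edelsbrunner, H. and Seidel, R. (1986). Voronoi diagrams and arrangements. *Discrete Comput. Geom.*, 1.

Fredman, M.L. and Komlós, J. (1984). On the size of separating systems and families of perfect hash functions. *SIAM J. Algebraic Discrete Methods*, 5.

Garnaev, A.Yu. and Gluskin, E.D. (1984). On widths of the Euclidean ball. *Soviet Math. Dokl.*, 30.

Halko, N., Martinsson, P.G., and Tropp, J.A. (2011). Finding structure with randomness. *SIAM Review*, 53.

Hendrickx, J.M. and Tsitsiklis, J.N. (2015). Fundamental limitations for anonymous distributed systems with broadcast communications. In *Proc. Allerton Conference*.

Kashin, B.S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR Izv.*, 11.

Liang, L., Song, Y., and Yuan, K. (2025). Decentralized optimization over time-varying row-stochastic digraphs. arXiv:2512.24483.

Mai, V.S. and Abed, E.H. (2018). Distributed optimization over directed graphs with row stochasticity and constraint regularity. arXiv:1806.07081.

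Mount, K. and Reiter, S. (1974). The informational size of message spaces. *J. Econom. Theory*, 8.

Nedić, A. (2011). Random algorithms for convex minimization problems. *Math. Program.*, 129.

Nedić, A. and Ozdaglar, A. (2009). Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Automat. Control*, 54.

Xi, C., Mai, V.S., Xin, R., Abed, E.H., and Khan, U.A. (2018). Linear convergence in optimization over directed graphs with row-stochastic matrices. *IEEE Trans. Automat. Control*, 63. arXiv:1611.06160.

Xie, P., You, K., Song, S., and Wu, C. (2017). Distributed random-fixed projected algorithm for constrained optimization over digraphs. arXiv:1701.05986.

Xie, P., You, K., Tempo, R., Song, S., and Wu, C. (2018). Distributed convex optimization with inequality constraints over time-varying unbalanced digraphs. *IEEE Trans. Automat. Control*, 63. arXiv:1612.09029.
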